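\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows}
\usepackage[margin=3.3cm]{geometry}

\makeatletter
\let\c@definition\c@theorem
\let\c@lemma\c@theorem
\let\c@corollary\c@theorem
\let\c@remark\c@theorem
\let\c@example\c@theorem
\let\c@proposition\c@theorem
\makeatother

\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\run}[2]{\langle #1\rangle_{#2}}

\title{Finite-Memory Subgame Perfect Equilibria in Turn-Based Games with
Quantitative Reachability, Safety and Discounted Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider multiplayer turn-based games on finite graphs with positive
weights, in which some players want to reach a set of vertices early and the
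others want to reach theirs late or never. Brihaye, Bruy\`ere and De~Pril
proved that such games have finite-memory Nash equilibria when all weights
are~$1$. We prove that they have pure finite-memory \emph{subgame perfect}
equilibria, for all positive weights. For unit weights, $|E|(|V|+1)^2$ memory
states suffice for any number of players, and an equilibrium can be computed in
polynomial time. Memory linear in~$|V|$ can be necessary with two players.
Finite-memory secure equilibria also exist, but equilibria that are both secure
and subgame perfect need not. Without the bounds, our existence theorem extends
to all continuous prefix-monotone costs, and to turn-based stochastic games with
discounted costs.
\end{abstract}

\section{Introduction}

\paragraph{General framework.}
A system whose components have different aims can be modelled as a game in which
several players move a token along the edges of a finite graph. Two basic
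quantitative aims are to reach a goal quickly (\emph{reachability}) and to put
off a failure for as long as possible (\emph{safety}). An equilibrium of the game
describes a joint behaviour that no component wants to abandon. It can be turned
into a set of controllers when its strategies are computed by finite automata.

Brihaye, Bruy\`ere and De~Pril~\cite{BBD} proved that every quantitative
reachability/safety game has a finite-memory Nash equilibrium, when time is
measured by counting edges. They obtained the same conclusion for positive
weights depending on the player, when all objectives are reachability
objectives. They also constructed finite-memory secure equilibria in two-player
reachability games.

\paragraph{Credible threats with finite memory.}
These Nash equilibria rest on the threat that all players will unite against a
deviator, whatever this costs them. A \emph{subgame perfect equilibrium} (SPE)
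must remain an equilibrium after every history, so it can only use threats that
the players are willing to carry out. Each punishment must then be protected by
further punishments. The difficulty is to close this regress with finitely many
punishments, each of which has a finite description. Subgame perfection and the
size of the memory are both listed in~\cite{BBD} as directions for further work.

\paragraph{Related work.}
For Nash equilibria, memory $|V|+|\Pi|$ suffices for several kinds of costs,
including reachability and discounted costs~\cite{BDS}. Here $V$ is the set of
vertices and $\Pi$ the set of players. Main~\cite{Main} gave the bound
$|\Pi|^2+2|\Pi|$, which does not depend on the graph, for quantitative
reachability games.

An SPE exists whenever the costs are continuous~\cite{FL,Harris}, and this was
applied to quantitative reachability in~\cite{BBDG}. The proof takes a limit of
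equilibria of finite games and does not give finite memory. The work closest to
ours is that of Brihaye, Bruy\`ere, Meunier and Raskin~\cite{BBMR}, who proved
that finite-memory SPEs exist when \emph{all} players have quantitative
reachability objectives. For the same games, the existence of an SPE within given
cost bounds is PSPACE-complete~\cite{BBGRB}. Neither paper treats quantitative
safety or gives a polynomial bound on the memory. Finite-memory \emph{weak} SPEs
exist for prefix-independent costs~\cite{BLPR}, a class that does not contain our
costs. For \emph{qualitative} reachability and safety, Alluwaym, Main and
Schewe~\cite{AMS} constructed randomised memoryless SPEs, and showed that pure
memoryless ones may fail to exist. Discounted stochastic games have randomised
memoryless equilibria~\cite{Fink}, and Kitti~\cite{Kitti} characterised their
SPEs through extremal punishments.

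De~Pril, Flesch, Kuipers, Schoenmakers and Vrieze~\cite{DFKSV} proved that secure
equilibria exist in multiplayer games with continuous payoffs. They asked whether
such equilibria can also be chosen subgame perfect, as they can in two-player
reachability games~\cite{BBDG}.

\paragraph{Our contribution.}
All our games are turn-based and played on finite graphs, and all strategies are
pure.
\begin{enumerate}
\item Every reachability/safety game with positive weights has a finite-memory
SPE (Theorem~\ref{thm:main}). For unit weights, at most $|E|(|V|+1)^2$ memory
states are needed, where $E$ is the set of edges. In that case the SPE is computed
in polynomial time, with the number of players as part of the input.
\item With two players and unit weights, every SPE may need $|V|/2-2$ memory
states (Theorem~\ref{thm:lower}). So there is no bound in terms of the number of
players alone.
\item Every reachability/safety game with positive weights has a finite-memory
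secure equilibrium (Theorem~\ref{thm:secure}). This follows from~\cite{DFKSV} by a
standard argument. On the other hand, a two-player game with six vertices has no
subgame perfect secure equilibrium (Theorem~\ref{thm:nospse}). This answers the
question of~\cite{DFKSV} in the negative.
\item Finite-memory SPEs exist for all continuous prefix-monotone costs
(Theorem~\ref{thm:cont}), and in stochastic games with discounted costs
(Theorem~\ref{thm:stoch}). We give no bound on the memory in these two cases.
\end{enumerate}

Several ingredients are borrowed. Restarting a fixed punishment at each deviation
is Abreu's idea~\cite{Abreu88}, and punishments in two phases appear in his work
on repeated oligopolies~\cite{Abreu86}. Describing SPEs by cost thresholds
follows~\cite{FP,BBGRB}. Our counterexamples are timed variants of a game of Solan
and Vieille~\cite{SV}. The new step is to show that a closed system of punishments
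can always be found in a very small family: play one memoryless profile for a
fixed number of steps, then another one forever.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the model and reduces the construction of an SPE to
that of a finite certificate. Section~\ref{sec:spe} proves the main theorem and
the lower bound. Section~\ref{sec:secure} deals with secure equilibria, and
Section~\ref{sec:ext} with more general costs and random vertices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

An \emph{arena} consists of a finite set $\Pi$ of players, a finite directed graph
$(V,E)$ in which every vertex has a successor, a partition $(V_i)_{i\in\Pi}$
of~$V$, and an initial vertex~$v_0$. Player~$i$ \emph{owns} the vertices of~$V_i$
and chooses the next edge there. A \emph{play} is an infinite path from~$v_0$. A
\emph{history}~$h$ is a finite path from~$v_0$, and $|h|$ is its number of edges.
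A \emph{game} is an arena together with a function $\Cost_i$ from plays to
$[-\infty,+\infty]$ for each player~$i$, which he wants to minimise. We write
$\Cost=(\Cost_i)_{i\in\Pi}$.

\begin{definition}\label{def:game}
In a \emph{reachability/safety game}, each player~$i$ has a target
$T_i\subseteq V$, a weight function $w_i:E\to\mathbb{R}_{>0}$ and a sign
$\eps_i\in\{+1,-1\}$. For an infinite path~$\pi$, let $\tau_i(\pi)$ be the total
$w_i$-weight of the shortest prefix of~$\pi$ that ends in~$T_i$, or $+\infty$ if
there is none. The cost of a play~$\rho$ is $\Cost_i(\rho)=\eps_i\,\tau_i(\rho)$.
\end{definition}

Player~$i$ has a reachability objective if $\eps_i=+1$, and a safety objective if
$\eps_i=-1$. The reachability/safety games of~\cite{BBD} are those with \emph{unit
weights}, that is, $w_i(e)=1$ for all $i$ and~$e$. We set
\[
K=\max_{i\in\Pi}\ \frac{\max_{e}w_i(e)}{\min_{e}w_i(e)} .
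\]
Multiplying $w_i$ by a positive constant does not change the preferences of
player~$i$. We therefore assume that all weights lie in $[1,K]$.

A \emph{strategy} $\sigma_i$ of player~$i$ maps each history ending in a vertex
of~$V_i$ to a successor of that vertex. For a profile $\sigma=(\sigma_i)_{i\in\Pi}$
and a history~$h$, let $\Out(\sigma,h)$ be the play that starts with~$h$ and then
follows~$\sigma$. The \emph{outcome} of~$\sigma$ is $\Out(\sigma,v_0)$. A
\emph{deviation of player~$j$ after~$h$} is a play that starts with~$h$, and in
which every player $i\neq j$ follows $\sigma_i$ after~$h$.

A \emph{machine} has a finite set $M$ of states, an initial state, an update
function $M\times E\to M$, and a function that selects the next vertex from the
current state and the current vertex. A strategy or a profile is
\emph{finite-memory} if a machine computes it, and \emph{memoryless} if one state
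is enough. Machines that read vertices instead of edges give the same
finite-memory strategies, since they can store the last vertex.

\begin{definition}
A profile $\sigma$ is a \emph{Nash equilibrium after~$h$} if
$\Cost_j(\Out(\sigma,h))\le\Cost_j(\rho)$ for every player~$j$ and every deviation
$\rho$ of~$j$ after~$h$. It is a \emph{Nash equilibrium} if this holds for
$h=v_0$. It is a \emph{subgame perfect equilibrium} (SPE) if this holds for every
history~$h$.
\end{definition}

\begin{example}\label{ex:Gm}
For $m\ge1$, let $\G_m$ be the game of Figure~\ref{fig:Gm}, with unit weights.
Player~2 owns~$B$, and player~1 owns the other vertices. Player~1 has a safety
objective with $T_1=\{X_3,Y_1\}$. Player~2 has a reachability objective with
$T_2=\{X_1,Y_{2m+1}\}$. A player \emph{leaves} when he moves from $A$ to~$X_1$ or
from $B$ to~$Y_1$. He \emph{stays} when he moves between $A$ and~$B$.

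The memoryless profile in which both players leave is a Nash equilibrium, with
costs $(-3,1)$. It is not an SPE. After the history $AB$, player~2 pays $2m+2$ by
leaving, and only~$3$ by staying.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth',
  c/.style={draw,circle,minimum size=8mm,inner sep=1pt},
  r/.style={draw,rectangle,minimum size=7mm}]
\node[c] (x3) at (-4.5,0) {$X_3$};
\node[c] (x2) at (-3,0) {$X_2$};
\node[c] (x1) at (-1.5,0) {$X_1$};
\node[c] (a) at (0,0) {$A$};
\node[r] (b) at (1.7,0) {$B$};
\node[c] (y1) at (3.2,0) {$Y_1$};
\node (dots) at (4.5,0) {$\cdots$};
\node[c] (y2) at (6,0) {$Y_{2m+1}$};
\draw (0,0.95) -- (a);
\path (a) edge (x1) (x1) edge (x2) (x2) edge (x3)
      (x3) edge[loop above] (x3)
      (a) edge[bend left=25] (b) (b) edge[bend left=25] (a)
      (b) edge (y1) (y1) edge (dots) (dots) edge (y2)
      (y2) edge[loop above] (y2);
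\end{tikzpicture}
\caption{The game $\G_m$, with $T_1=\{X_3,Y_1\}$ and $T_2=\{X_1,Y_{2m+1}\}$.}
\label{fig:Gm}
\end{figure}

We address two questions.

\begin{problem}\label{pb:1}
Does every reachability/safety game have a finite-memory SPE? If so, how large is
the memory, and how hard is the SPE to compute?
\end{problem}

\begin{problem}\label{pb:2}
Can security be required instead of subgame perfection, or in addition to it?
\end{problem}

\subsection{One-Step Deviations}

Sets of infinite words over a finite alphabet carry the product topology. The
costs of Definition~\ref{def:game} are continuous as maps to $[-\infty,+\infty]$.
Indeed, if $\rho$ visits~$T_i$, then $\tau_i$ is constant near~$\rho$. If it does
not, then $\tau_i\ge n$ on every play that shares its first $n$ edges with~$\rho$.
The following principle is classical.

\begin{lemma}\label{lem:onestep}
Let $\sigma$ be a profile in a game with continuous costs. Suppose that
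$\Cost_i(\Out(\sigma,h))\le\Cost_i(\Out(\sigma,hu))$ for every player~$i$, every
history $h$ ending in a vertex $v\in V_i$, and every successor $u$ of~$v$. Then
$\sigma$ is an SPE.
\end{lemma}

\begin{proof}
Let $\rho$ be a deviation of player~$i$ after~$h$. Let $h_n$ be its prefix of
length $|h|+n$, and let $c_n=\Cost_i(\Out(\sigma,h_n))$. If $h_n$ ends in~$V_i$,
then $c_n\le c_{n+1}$ by hypothesis. Otherwise $c_n=c_{n+1}$. The plays
$\Out(\sigma,h_n)$ converge to~$\rho$, so $\Cost_i(\rho)=\lim_n c_n\ge c_0$. \qed
\end{proof}

\subsection{Schedules and Certificates}

Let $P$ be the finite set of memoryless profiles, seen as maps $p:V\to V$ with
$(v,p(v))\in E$ for all~$v$. A \emph{schedule} is an infinite word
$s=s_0s_1\ldots\in P^\omega$, and $\tail(s)=s_1s_2\ldots$ From a vertex~$v$, the
schedule generates the path $\run{s}{v}=\pi_0\pi_1\ldots$ with $\pi_0=v$ and
$\pi_{n+1}=s_n(\pi_n)$. A \emph{two-phase schedule} is a word $p^kq^\omega$ with
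$p,q\in P$ and $k\in\mathbb{N}$. Its suffixes are the words $p^jq^\omega$ with
$0\le j\le k$.

An \emph{evaluation} is a map $f:E\times P^\omega\to[-\infty,+\infty]$. For an edge
$e=(v,u)$, we think of $f(e,s)$ as the cost to the owner of~$v$ when $e$ is taken
and $s$ is then followed from~$u$. For a vertex~$v$ we write
\[
f(v,s)=f\big((v,s_0(v)),\tail(s)\big).
\]
A \emph{labelling} is a map $\lambda:V\to[-\infty,+\infty]$. A schedule~$s$
\emph{respects}~$\lambda$ if $f(v,s)\le\lambda(v)$ for all $v\in V$.

\begin{definition}\label{def:cert}
A \emph{certificate} for an evaluation~$f$ consists of a labelling~$\lambda$ and a
two-phase schedule $z_e=p_e^{k_e}q_e^\omega$ for each edge~$e$, such that for
every edge $e=(v,u)$:
\begin{enumerate}
\item[\textup{(C1)}] every suffix of $z_e$ respects $\lambda$;
\item[\textup{(C2)}] $f(e,z_e)\ge\lambda(v)$.
\end{enumerate}
Its \emph{size} is $\sum_{e\in E}(k_e+1)$.
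\end{definition}

The schedule $z_e$ will be the punishment for taking~$e$ when another edge was
prescribed. To link evaluations with costs, call $f$ \emph{faithful} to a game if
\[
f((v,u),s)\le f((v,u'),s')
\quad\Longrightarrow\quad
\Cost_i(h\run{s}{u})\le\Cost_i(h\run{s'}{u'})
\]
for every player~$i$, every history~$h$ ending in a vertex $v\in V_i$, all
successors $u,u'$ of~$v$, and all schedules $s,s'$.

\begin{lemma}\label{lem:cert}
Consider a game with continuous costs and a faithful evaluation~$f$. If $f$ has a
certificate of size~$n$, then the game has an SPE computed by a machine with at
most $n$ states. Its outcome is the outcome of a memoryless profile.
\end{lemma}

\begin{proof}
The states are the suffixes of the schedules~$z_e$. The initial state is
$q_e^\omega$ for an arbitrary edge~$e$. In state~$s$ at vertex~$v$, the machine
selects~$s_0(v)$. When it reads an edge $e=(v,u)$ in state~$s$, it moves to
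$\tail(s)$ if $u=s_0(v)$, and to~$z_e$ otherwise. Let $\sigma$ be the profile so
defined. Its outcome is generated by the initial state, hence by a memoryless
profile.

Let $h$ be a history ending in~$v$, and let $s$ be the state after~$h$. Then
$\Out(\sigma,h)=h\run{\tail(s)}{s_0(v)}$. For an edge $e=(v,u)$ with
$u\ne s_0(v)$, we have $\Out(\sigma,hu)=h\run{z_e}{u}$. By (C1) and~(C2),
\[
f\big((v,s_0(v)),\tail(s)\big)=f(v,s)\le\lambda(v)\le f(e,z_e).
\]
Since $f$ is faithful, the hypothesis of Lemma~\ref{lem:onestep} holds. \qed
\end{proof}

\section{Subgame Perfect Equilibria}\label{sec:spe}

\subsection{Existence of a Finite-Memory Equilibrium}

Our main theorem answers Problem~\ref{pb:1}.

\begin{theorem}\label{thm:main}
Every reachability/safety game with positive weights has an SPE computed by a
machine with at most
\[
|E|\cdot(|V|+1)^2\cdot K^{|V|}
\]
states, whose outcome is the outcome of a memoryless profile. For unit weights the
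bound is $|E|(|V|+1)^2$, and the machine can be constructed in time polynomial in
the size of the game.
\end{theorem}

The proof has two steps. We first find certificates for evaluations that look only
boundedly far ahead. We apply this to the costs truncated at a suitable value, and
then remove the truncation.

An evaluation $f$ has \emph{horizon} $H\in\mathbb{N}$ if $f(e,s)$ depends only
on~$e$ and on the first $H$ letters of~$s$. In that case $f$ takes finitely many
values, and $f(v,s)$ depends only on~$v$ and on the first $H+1$ letters of~$s$.

\begin{proposition}\label{prop:horizon}
Let $f$ be an evaluation of horizon~$H$ that takes at most $R$ values. Then $f$
has a certificate whose labels are values of~$f$. It can be found with a number of
operations and of calls to~$f$ that is polynomial in $|V|$, $H$ and~$R$. All calls
are on schedules $p^kq^\omega$ with $k\le H$.
\end{proposition}

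To prove the proposition, we first fix the second phase~$q$ of all punishments.
The next lemma then gives everything that a certificate requires, except that
$q^\omega$ need not respect~$\lambda$. In exchange, it gives another memoryless
profile that does.

\begin{lemma}\label{lem:round}
Let $f$ be as in Proposition~\ref{prop:horizon}, and let $q\in P$. Within bounds
of the same kind, one can find $p\in P$, a labelling~$\lambda$ by values of~$f$,
and schedules $z_e=p_e^{k_e}q^\omega$ with $k_e\le H$, such that:
\begin{enumerate}
\item[\textup{(a)}] $p^\omega$ respects $\lambda$;
\item[\textup{(b)}] $p_e^{\,j}q^\omega$ respects $\lambda$ for every edge $e$ and
all $1\le j\le k_e$;
\item[\textup{(c)}] $f(e,z_e)\ge\lambda(v)$ for every edge $e=(v,u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $z_e=q^\omega$ and $k_e=0$ for every edge~$e$, and run the following
loop.
\begin{enumerate}
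\item For each vertex~$v$, let $\lambda(v)$ be the minimum of $f(e,z_e)$ over the
edges~$e$ leaving~$v$. Let $(v,p(v))$ be an edge that attains this minimum.
\item If $p^jq^\omega$ respects $\lambda$ for all $1\le j\le H+1$, stop.
\item Otherwise, take the least $j\ge1$ such that $p^jq^\omega$ does not
respect~$\lambda$, and a vertex~$v$ with $f(v,p^jq^\omega)>\lambda(v)$. For the
edge $e=(v,p(v))$, set $p_e:=p$ and $k_e:=j-1$, so that $z_e$ becomes
$p^{j-1}q^\omega$. Return to step~1.
\end{enumerate}
In step~3, the old value of $f(e,z_e)$ is $\lambda(v)$, by the choice of~$p(v)$.
The new value is
\[
f(e,p^{j-1}q^\omega)=f(v,p^jq^\omega)>\lambda(v).
\]
The schedules of the other edges do not change. Hence step~3 is executed at most
$|E|(R-1)$ times, and no label ever decreases. Each pass through the loop makes at
most $|E|+|V|(H+1)$ calls to~$f$.

Consider the objects at termination. Property~(c) follows from step~1. For each
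edge, property~(b) holds when $z_e$ is assigned, by the minimality of~$j$. It
remains true afterwards because labels do not decrease. Finally,
$p^{H+1}q^\omega$ respects~$\lambda$ and has the same first $H+1$ letters
as~$p^\omega$. This gives~(a). \qed
\end{proof}

We now feed the output of the lemma back into it. The resulting labellings need
not converge, but their maxima over the remaining rounds are monotone.

\begin{proof}[of Proposition~\ref{prop:horizon}]
Let $L=|V|(R-1)+2$, and choose any $q_0\in P$. For $n=1,\dots,L$, apply
Lemma~\ref{lem:round} to $q=q_{n-1}$. Denote the resulting profile by~$q_n$, the
labelling by~$\lambda_n$, and the schedules by~$z_{e,n}$. Put
\[
\Lambda_n(v)=\max_{n\le r\le L}\lambda_r(v).
\]
For each~$v$, the sequence $\Lambda_1(v),\dots,\Lambda_L(v)$ is non-increasing and
takes at most $R$ values. So at most $|V|(R-1)=L-2$ of the $L-1$ indices $n<L$
satisfy $\Lambda_n\neq\Lambda_{n+1}$. Fix $n$ with $1\le n<L$ and
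$\Lambda_n=\Lambda_{n+1}$, and call this labelling~$\lambda$.

For each vertex~$v$, choose $r(v)\in\{n+1,\dots,L\}$ with
$\lambda_{r(v)}(v)=\lambda(v)$. For each edge $e=(v,u)$, let $z_e=z_{e,r(v)}$. We
check Definition~\ref{def:cert} for this edge, writing $r=r(v)$.

Condition~(C2) is property~(c) of round~$r$. For~(C1), recall that $z_e$ has the
form $p_e^{k_e}q_{r-1}^\omega$. The suffixes $p_e^{\,j}q_{r-1}^\omega$ with
$j\ge1$ respect~$\lambda_r$, by property~(b) of round~$r$. The suffix
$q_{r-1}^\omega$ respects $\lambda_{r-1}$, by property~(a) of round $r-1$. Since
$r-1\ge n$, both $\lambda_r$ and $\lambda_{r-1}$ are at most $\Lambda_n=\lambda$
at every vertex. Hence all suffixes of~$z_e$ respect~$\lambda$. \qed
\end{proof}

It remains to pass from truncated costs to true costs. There are only $|V|$
labels, so some long interval contains none of their absolute values. We make the
labels beyond this interval infinite, and we let every long first phase last
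forever.

\begin{proof}[of Theorem~\ref{thm:main}]
Let $N=|V|$. For $v\in V_i$, write $\eps_v=\eps_i$ and $\tau_v=\tau_i$. For an
edge $e=(v,u)$, define
\[
f(e,s)=\eps_v\,\tau_v(v\run{s}{u}),
\qquad\text{so that}\qquad
f(v,s)=\eps_v\,\tau_v(\run{s}{v}).
\]
This evaluation is faithful. Indeed, let $h$ end in $v\in V_i$. If $h$
visits~$T_i$, then all plays that extend~$h$ have the same cost for player~$i$.
Otherwise $\Cost_i(h\run{s}{u})=\eps_i\,w_i(h)+f(e,s)$, where $w_i(h)$ is the
total weight of~$h$. By Lemma~\ref{lem:cert}, it suffices to find a certificate
for~$f$ of the announced size.

\smallskip\noindent\emph{Truncation.}
Let $d_0=N$ and $d_{j+1}=K(d_j+N)$. By induction, $d_j\le(j+1)NK^j$. Let
$D=d_{N+1}$ and
\[
f_D(e,s)=\eps_v\,\min\{\tau_v(v\run{s}{u}),\,D\}.
\]
All weights are at least~$1$, so $f_D$ has horizon $\lceil D\rceil$.
Proposition~\ref{prop:horizon} gives a certificate $(\lambda,(z_e)_{e\in E})$
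for~$f_D$, with $z_e=p_e^{k_e}q_e^\omega$. By construction, $\lambda(v)$ is a
value of~$f_D$ on an edge leaving~$v$. Hence $\lambda(v)=\eps_v\,\mu(v)$ with
$0\le\mu(v)\le D$.

\smallskip\noindent\emph{The new certificate.}
The $N+1$ intervals $(d_j,d_{j+1}]$, $0\le j\le N$, are disjoint. So one of them
contains no number~$\mu(v)$. Call it $(d,d^+]$. Then
\[
N\le d\le N(N+1)K^N,\qquad d^+=K(d+N),\qquad d<D.
\]
Define $\lambda^*(v)=\eps_v\,\mu^*(v)$ and $z_e^*$ by
\[
\mu^*(v)=\begin{cases}\mu(v)&\text{if }\mu(v)\le d,\\
+\infty&\text{if }\mu(v)>d^+,\end{cases}
\qquad\qquad
z_e^*=\begin{cases}z_e&\text{if }k_e\le d,\\
p_e^\omega&\text{if }k_e>d.\end{cases}
\]
We regard $p_e^\omega$ as a two-phase schedule with an empty first phase. We show
that $(\lambda^*,(z_e^*)_{e\in E})$ is a certificate for~$f$. Its size is at most
$|E|(d+1)\le|E|(N+1)^2K^N$.

Each inequality required by (C1) or~(C2) compares $\tau_v(\pi^*)$ with $\mu^*(v)$,
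for some path~$\pi^*$ from some vertex~$v$. In~(C1), $\pi^*=\run{s}{v}$ for a
suffix~$s$ of some~$z_e^*$. In~(C2), $\pi^*=v\run{z_e^*}{u}$ with $e=(v,u)$. We
associate a path~$\pi$ with~$\pi^*$. If $k_e\le d$, let $\pi=\pi^*$. If $k_e>d$,
let $\pi$ be the path obtained by using $z_e$ in place of~$p_e^\omega$. Put
$t=\tau_v(\pi)$ and $t^*=\tau_v(\pi^*)$. The certificate for~$f_D$ compares
$\min\{t,D\}$ with~$\mu(v)$, in the direction that we need for $t^*$
and~$\mu^*(v)$. We claim that
\begin{equation}\label{eq:compare}
t^*=t\le d^+,\qquad\text{or}\qquad t^*=+\infty\ \text{ and }\ t>d.
\end{equation}

A path generated by a memoryless profile meets all of its vertices within its
first $N-1$ edges. Suppose that $k_e\le d$. Then $\pi=\pi^*$ meets all of its
vertices within $1+k_e+(N-1)\le d+N$ edges. So $t=t^*$ is either at most
$K(d+N)=d^+$ or infinite. Suppose now that $k_e>d$. Then $\pi^*$ meets all of its
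vertices within $N$ edges, and it shares its first $k_e>d\ge N$ edges with~$\pi$.
If $t^*$ is finite, then $t=t^*\le KN\le d^+$. If $t^*$ is infinite, then $\pi$
avoids the target along its first $k_e$ edges, so $t>d$. This
proves~\eqref{eq:compare}.

We can now transfer the inequalities. The two cases below cover both conditions
and both signs.
\begin{itemize}
\item Assume $\min\{t,D\}\le\mu(v)$. We need $t^*\le\mu^*(v)$, which is trivial if
$\mu(v)>d^+$. Otherwise $\mu(v)\le d<D$, so $t\le\mu(v)\le d$. Then
\eqref{eq:compare} gives $t^*=t\le\mu(v)=\mu^*(v)$.
\item Assume $\min\{t,D\}\ge\mu(v)$. We need $t^*\ge\mu^*(v)$. If $\mu(v)\le d$,
then \eqref{eq:compare} gives $t^*\ge t\ge\mu(v)=\mu^*(v)$. If $\mu(v)>d^+$, then
$t>d^+$, and \eqref{eq:compare} gives $t^*=+\infty$.
\end{itemize}

\noindent\emph{Running time.}
For unit weights we have $K=1$ and $D=N(N+2)$. The values of~$f_D$ are integers
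between $-D$ and~$D$, and each of them is computed by following a path for at most
$D+1$ edges. So Proposition~\ref{prop:horizon} yields the first certificate in
polynomial time. The second certificate, and the machine of Lemma~\ref{lem:cert},
are obtained from it in polynomial time. \qed
\end{proof}

\subsection{A Lower Bound on the Memory}

The machine above counts the steps of a first phase. We show that counting cannot
be avoided.

\begin{theorem}\label{thm:lower}
Let $m\ge1$. In every SPE of the two-player game~$\G_m$, which has unit weights
and $2m+6$ vertices, any machine for the strategy of player~1 has at least $m+1$
states. The same holds in a two-player game with $7$ vertices and $K=2m$.
\end{theorem}

For use in Section~\ref{sec:secure}, we also define a game~$\G_\infty$. It is
obtained from~$\G_m$ by deleting $Y_2,\dots,Y_{2m+1}$ and putting a loop on~$Y_1$,
so that $T_2=\{X_1\}$.

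Let $1\le m\le\infty$, and let $h_t=ABAB\ldots$ be the history of length~$t$ in
which nobody has left. Player~1 moves after~$h_t$ for even~$t$, and player~2 for
odd~$t$. We say that a player \emph{leaves at time~$t$} if his strategy prescribes
leaving after~$h_t$. The values of $(\tau_1,\tau_2)$ are
\[
\begin{array}{ll}
(t+3,\ t+1)&\text{if player~1 leaves after }h_t,\\
(t+1,\ t+2m+1)\quad&\text{if player~2 leaves after }h_t,\\
(+\infty,\ +\infty)&\text{if nobody ever leaves.}
\end{array}
\]
Player~1 maximises $\tau_1$, and player~2 minimises~$\tau_2$.

\begin{lemma}\label{lem:exits}
Let $1\le m\le\infty$, and let $\sigma$ be an SPE of~$\G_m$. Let $I$ be the set of
times at which player~1 leaves.
\begin{enumerate}
\item[\textup{(i)}] If player~2 leaves at time $t+1$, then $t\in I$.
\item[\textup{(ii)}] Two distinct elements of $I$ differ by more than $2m$.
\end{enumerate}
\end{lemma}

\begin{proof}
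(i) After~$h_t$, player~1 obtains $\tau_1=t+3$ by leaving and $\tau_1=t+2$ by
staying. So he leaves.

(ii) Let $t\in I$. We show by induction on~$j$, for $1\le j\le\min\{t,2m\}$, that
the player who moves at time $t-j$ stays. By the induction hypothesis, if he
stays, then the play remains on the cycle until player~1 leaves at time~$t$. For
even~$j$, player~1 obtains $t+3$ by staying and $t-j+3$ by leaving. For odd~$j$ we
have $j<2m$, and player~2 obtains $t+1$ by staying and $t-j+2m+1>t+1$ by leaving.
In both cases staying is strictly better. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Suppose that $I$ is finite. Then at every sufficiently large odd time, leaving at
once is strictly better for player~2 than leaving later or never. So he leaves at
all such times, and Lemma~\ref{lem:exits}(i) gives a contradiction. Hence $I$ is
infinite, and we can choose $t\in I$ with $t\ge2m$.

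Suppose that a machine for player~1 is in the same state after $h_{t-2b}$ and
after $h_{t-2a}$, where $0\le a<b\le m$. After $a$ more turns of the cycle, it is
in the same state after $h_{t-2(b-a)}$ and after~$h_t$. Hence $t-2(b-a)\in I$,
which contradicts Lemma~\ref{lem:exits}(ii). So the machine has at least $m+1$
states.

For the second statement, replace the path from $Y_1$ to $Y_{2m+1}$ by a single
edge of weight~$2m$. This changes no cost. \qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} fails if weights may be zero. Give weight~$0$ to both edges
of the cycle $ABA$ in~$\G_1$. The result is essentially the game of~\cite{SV}.
Suppose that it has an SPE. If player~1 leaves at infinitely many times, then
player~2 never leaves, and player~1 gains by staying forever. Otherwise, player~2
leaves at arbitrarily late times, and player~1 gains by leaving at a late time.
Both cases are contradictory.
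\end{remark}

\section{Secure Equilibria}\label{sec:secure}

We turn to Problem~\ref{pb:2}, with the multiplayer notion of security used
in~\cite{BBDG,DFKSV}. For cost profiles $x$ and~$y$, write $x\prec_j y$ if
\[
y_j<x_j,\qquad\text{or}\qquad
y_j=x_j,\ \ y\neq x,\ \text{ and }\ y_i\ge x_i\text{ for all }i\in\Pi .
\]
A profile~$\sigma$ is \emph{secure after~$h$} if no player~$j$ has a
deviation~$\rho$ after~$h$ with $\Cost(\Out(\sigma,h))\prec_j\Cost(\rho)$. It is a
\emph{secure equilibrium} if it is secure after~$v_0$. It is a \emph{subgame
perfect secure equilibrium} if it is secure after every history. In the latter
case it is also an SPE.

\begin{theorem}\label{thm:secure}
Every reachability/safety game with positive weights has a finite-memory secure
equilibrium. Moreover, the cost profile of any secure equilibrium is the cost
profile of a finite-memory one.
\end{theorem}

For reachability objectives and unit weights, the first statement is
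known~\cite{BBDG,DFKSV}. We use two published results.
\begin{itemize}
\item A perfect information game with at least two players, countably many
states, finite action sets and bounded continuous payoffs has a secure
equilibrium \cite[Theorem~1]{DFKSV}.
\item In a two-player zero-sum B\"uchi game on a finite graph, every vertex is
winning for one of the players, and each player has a memoryless strategy that
wins from all of his winning vertices~\cite{GTW}.
\end{itemize}

\begin{proof}
With one player, secure and Nash equilibria coincide, and one exists by
Theorem~\ref{thm:main}. With more players, apply the first result to the payoffs
$-\arctan\Cost_i$, where $\arctan(\pm\infty)=\pm\pi/2$. So secure equilibria
exist. Let $\sigma$ be one of them, let $\rho$ be its outcome, and let
$x=\Cost(\rho)$.

Choose a positive integer~$n$ larger than every finite~$|x_i|$. Build a finite
arena~$G'$ as follows. During the first $n$ moves, it records the whole history.
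Afterwards, it records the prefix of length~$n$, the current vertex, and the set
of players whose target has been visited. Plays of~$G'$ correspond bijectively to
plays of the game, and the recorded set is eventually constant along each of them.

The recorded prefix and this final set determine, for each~$i$, whether the cost
of player~$i$ is smaller than, equal to, or larger than~$x_i$. Indeed, a target
first visited after more than $n$ moves gives a finite cost of absolute value
larger than~$n$. Hence
$W_j=\{\rho' \mid x\prec_j\Cost(\rho')\}$ is a B\"uchi condition on~$G'$.

Consider the zero-sum game on~$G'$ in which player~$j$ aims at~$W_j$ against the
coalition of the others. The coalition wins from every vertex of~$G'$ on~$\rho$.
Otherwise, player~$j$ could follow~$\rho$ up to a vertex that is winning for him
and then force~$W_j$, and $\sigma$ would not be secure.

Choose two distinct positions beyond~$n$ at which $\rho$ is at the same vertex
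of~$G'$, and repeat the part between them forever. The resulting ultimately
periodic play has cost profile~$x$, since every target that $\rho$ visits is
visited within $n$ moves. Let the players follow this play. If player~$j$ is the
first to depart from it, the others switch to the memoryless winning strategy of
the coalition against~$j$, and $j$ is prescribed an arbitrary memoryless strategy.
This profile is finite-memory. No deviation of a player~$j$ belongs to~$W_j$, so
it is a secure equilibrium. \qed
\end{proof}

Thus each of the two refinements of Nash equilibrium can be achieved with finite
memory. They cannot always be achieved together, whatever the memory.

\begin{theorem}\label{thm:nospse}
The reachability/safety game $\G_\infty$, which has two players, six vertices and
unit weights, has no subgame perfect secure equilibrium.
\end{theorem}

\begin{proof}
Let $\sigma$ be such an equilibrium. By Lemma~\ref{lem:exits}(ii), player~1 leaves
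at one time at most. So after~$h_t$, for every sufficiently large odd~$t$,
player~2 pays $+\infty$ whatever he does. Leaving at once gives player~1 the cost
$-(t+1)$, and every other behaviour gives player~1 a strictly smaller cost. Since
$\sigma$ is secure after~$h_t$, player~2 leaves at time~$t$. By
Lemma~\ref{lem:exits}(i), player~1 then leaves at infinitely many times, a
contradiction. \qed
\end{proof}

The payoffs $-\arctan\Cost_i$ are bounded and continuous. Hence Theorem~1
of~\cite{DFKSV} does not extend to subgame perfect secure equilibria, even for two
players and deterministic transitions.

\section{Extensions of the Model}\label{sec:ext}

\subsection{Continuous Prefix-Monotone Costs}

Proposition~\ref{prop:horizon} makes no use of targets or weights, and it leads to
a general existence theorem. Continuity alone is not enough for finite memory: a
single player may have a continuous cost whose only minimum is a play that is not
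ultimately periodic. We add the condition that the past never reverses a strict
preference between two futures. It is adapted from Kozachinskiy~\cite{Koz}.

\begin{definition}\label{def:pm}
The cost of player~$i$ is \emph{prefix-monotone} if
\[
\Cost_i(h\pi)<\Cost_i(h\pi')
\quad\Longrightarrow\quad
\Cost_i(h'\pi)\le\Cost_i(h'\pi')
\]
for all histories $h,h'$ ending in the same vertex $v\in V_i$, and all infinite
paths $\pi,\pi'$ that start at successors of~$v$.
\end{definition}

\begin{theorem}\label{thm:cont}
Every game on a finite arena whose costs are continuous and prefix-monotone has a
finite-memory SPE.
\end{theorem}

We obtain a certificate as a limit of certificates with finite horizons. In
general, a limit of finite-memory strategies need not be finite-memory. Here the
limit is harmless, because a limit of two-phase schedules is again a two-phase
schedule.

\begin{proposition}\label{prop:cont}
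Let $f$ be a real-valued evaluation such that $f(e,\cdot)$ is continuous
on~$P^\omega$ for every edge~$e$. Then $f$ has a certificate.
\end{proposition}

\begin{proof}
Fix $p\in P$, and let $f_H(e,s)=f(e,s_0\ldots s_{H-1}p^\omega)$. This evaluation
has horizon~$H$. Since $P^\omega$ is compact, $f$ is bounded and $f_H$ converges
uniformly to~$f$. By Proposition~\ref{prop:horizon}, each~$f_H$ has a certificate
$(\lambda_H,(z_{e,H})_{e\in E})$, and the labels are bounded independently of~$H$.

Pass to a subsequence along which $\lambda_H$ converges to a labelling~$\lambda$,
and along which the following holds for every edge~$e$. The two profiles $p_e,q_e$
of $z_{e,H}=p_e^{k_{e,H}}q_e^\omega$ do not depend on~$H$, and $k_{e,H}$ either
equals a constant~$k_e$ or tends to infinity. Then $z_{e,H}$ converges to a
two-phase schedule~$z_e$, namely $p_e^{k_e}q_e^\omega$ or~$p_e^\omega$.

For every~$j$, the schedule $\tail^j(z_{e,H})$ converges to $\tail^j(z_e)$. For
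every vertex~$x$, the map $f(x,\cdot)$ is continuous and is the uniform limit of
$f_H(x,\cdot)$. So for every edge $e=(v,u)$, the inequalities
\[
f_H(x,\tail^j(z_{e,H}))\le\lambda_H(x)
\qquad\text{and}\qquad
f_H(e,z_{e,H})\ge\lambda_H(v)
\]
pass to the limit. They give (C1) and~(C2). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:cont}]
For $v\in V_i$, let $h_1,h_2,\ldots$ enumerate the histories that end in~$v$. The
list may be finite or empty. For $e=(v,u)$, put
\[
f(e,s)=\sum_n 2^{-n}\arctan\Cost_i(h_n\run{s}{u}).
\]
The series converges uniformly, so $f(e,\cdot)$ is continuous.

Suppose that $\Cost_i(h\run{s}{u})>\Cost_i(h\run{s'}{u'})$ for some history~$h$
ending in~$v$. By prefix-monotonicity, the weak inequality holds for every~$h_n$,
and it is strict for $h_n=h$. Hence $f((v,u),s)>f((v,u'),s')$. This shows that $f$
is faithful. We conclude by Proposition~\ref{prop:cont} and Lemma~\ref{lem:cert}.
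\qed
\end{proof}

A \emph{discounted cost} has the form
\[
\Cost_i(\rho)=\sum_{n\ge0}\beta_i^{\,n}\,w_i(\rho_n,\rho_{n+1}),
\qquad 0<\beta_i<1,\quad w_i:E\to\mathbb{R}.
\]
It is continuous. It is also prefix-monotone, because changing the history changes
the cost of a continuation by an increasing affine map. Reachability and safety
costs are prefix-monotone too: after a given history, such a cost is either
constant or a translate of the cost of the continuation.

More generally, label the edges by a finite alphabet~$C$, and let a cost be given
by a continuous map $\varphi:C^\omega\to\mathbb{R}$ applied to the sequence of
labels. Call $\varphi$ \emph{positionally determined} if both players have optimal
memoryless strategies in every zero-sum game with payoff~$\varphi$ on a finite
graph. Kozachinskiy \cite[Theorem~3.2]{Koz} proved that this holds if and only if
there are no $a,b\in C^*$ and $\alpha,\alpha'\in C^\omega$ with
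$\varphi(a\alpha)<\varphi(a\alpha')$ and $\varphi(b\alpha)>\varphi(b\alpha')$. This
condition implies that of Definition~\ref{def:pm}.

\begin{corollary}
A game on a finite arena has a finite-memory SPE if each player has a cost of one
of the following kinds, which may vary from player to player: a reachability or
safety cost with positive weights, a discounted cost, or a continuous positionally
determined cost.
\end{corollary}

\subsection{Random Vertices}

In a \emph{turn-based stochastic game}, some vertices belong to no player. At such
a \emph{random vertex}, the next edge is drawn from a fixed distribution. A profile
is an SPE if, after every history, no player can lower his expected cost by
changing his strategy.

\begin{theorem}\label{thm:stoch}
Every turn-based stochastic game on a finite graph with discounted costs has an
SPE in pure finite-memory strategies. The discount factors may depend on the
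player.
\end{theorem}

\begin{proof}
Define $P$ as before. The choices of a profile at random vertices are simply
ignored. Let $g_i(u,s)$ be the expected discounted cost of player~$i$ when the
game starts at~$u$ and the players use $s_n$ at step~$n$. For $e=(v,u)$, put
$f(e,s)=w_i(e)+\beta_i\,g_i(u,s)$ if $v\in V_i$, and $f(e,s)=0$ if $v$ is random.

Let $b_i=2\max_e|w_i(e)|/(1-\beta_i)$. If two schedules share their first $n$
letters, then the corresponding values of $g_i(u,\cdot)$ differ by at most
$b_i\beta_i^{\,n}$. So $f$ is continuous. Certificates do not refer to the owners
of the vertices, so Proposition~\ref{prop:cont} gives a certificate for~$f$. Take
the machine of Lemma~\ref{lem:cert}, with one change: on an edge that leaves a
random vertex, it always moves from $s$ to~$\tail(s)$. Let $\sigma$ be the
resulting profile.

Let $c_i(h)$ be the expected cost of player~$i$ when $\sigma$ is followed
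after~$h$. Let $a_i(h)$ be the discounted cost already paid along~$h$. Suppose that
$h$ ends in $v\in V_i$ with the machine in state~$s$, and let $e=(v,u)$ with
$u\neq s_0(v)$. By (C1) and~(C2),
\[
c_i(h)=a_i(h)+\beta_i^{|h|}f(v,s)\le a_i(h)+\beta_i^{|h|}f(e,z_e)=c_i(hu).
\]
A move prescribed by~$\sigma$ leaves $c_i$ unchanged, and a random move leaves it
unchanged in expectation.

Now let player~$i$ use any strategy after~$h$, while the others follow~$\sigma$.
Let $h_n$ be the random history reached after $n$ more moves. By the above,
$\mathbb{E}[c_i(h_n)]\ge c_i(h)$ for all~$n$. Moreover, $c_i(h_n)$ differs from
the cost of the whole play by at most $b_i\beta_i^{\,n}$. Letting $n$ tend to
infinity, we see that the expected cost of player~$i$ is at least~$c_i(h)$. \qed
\end{proof}

\section{Conclusion and Perspectives}

We have strengthened the existence theorem of~\cite{BBD} from Nash equilibria to
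subgame perfect equilibria, for all positive weights. For unit weights, both the
memory and the running time are polynomial. One two-phase punishment per edge is
always enough, and this remains true for continuous prefix-monotone costs and for
discounted turn-based stochastic games. In reachability/safety games, security is
also compatible with finite memory, but not always with subgame perfection.

Our bounds do not match. For unit weights, the worst-case memory of an SPE lies
between $\Omega(|V|)$ and $O(|E||V|^2)$. For general weights, our upper bound
contains the factor~$K^{|V|}$, whereas our lower bound is linear in~$K$. We do not
know whether memory polynomial in $|V|$ and~$K$ is enough. Finally, the compactness
argument of Section~\ref{sec:ext} gives no bound, and it would be useful to have
one for discounted costs.

\end{document}
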